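# A HADAMARD INEQUALITY FOR DEEP POLYNOMIAL NETWORKS AND LEAST-NORM IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep polynomial network can be rewritten as a wider network that shares none of its neurons, so identifiability fails when the widths are unknown. We prove that norm minimization restores it in two regimes. Consider a full-rank network of constant hidden width $d\ge2$, with at least $d$ inputs and outputs, any depth, and any activation degrees at least two. Compare it with networks of the same depth and degrees and of all widths. If its condition numbers are close enough to one, then every representation of least Euclidean norm is the original network, up to rescaling, permutation, and idle neurons. For a generic network with arbitrary condition numbers, the same holds for Schatten-$q$ penalties with $q$ small enough. The proof rests on a sharp inequality that bounds the resultant of a network with $d$ inputs and $d$ outputs by the singular values of its weights. For a nonzero resultant, equality forces every hidden layer to use exactly $d$ neurons.

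## 1. Introduction

A homogeneous polynomial network alternates linear maps with coordinate-wise powers [13]. Its function is unchanged when hidden neurons are permuted or rescaled, and the network is called identifiable if no other parameter gives that function. This notion presupposes that the widths are known. A trained network, however, is usually wider than necessary and is selected by a norm penalty such as weight decay. We ask whether this selection recovers the neurons of a narrow network when the competing widths are unrestricted.

For a fixed architecture, Finkel, Rodriguez, Wu, and Yahl proved generic identifiability when the activation degree exceeds a quadratic function of the width [10]. Usevich, Borsoi, Dérand, and Clausel obtained finite identifiability under a linear bound [20], and Massarenti and Mella obtained global identifiability under that bound for networks with several outputs [15]. Generic polynomial activations of large degree are treated in [5, 14]. Our starting point is [11, Theorem 1.1], which proves generic global identifiability at all degrees at least two for constant hidden width $d$ and at least $d$ inputs and outputs.

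Each of these results bounds the width of the competing network. Some bound is unavoidable: with enough room, all neurons of all hidden layers can be replaced at once (Example 5.1). The function alone therefore does not determine any neuron of a wide network.

The least norm needed to represent a function has been determined for univariate shallow ReLU networks [18] and for linear networks [6]. Akiyama and Suzuki proved recovery of shallow ReLU networks with orthogonal weights [1]. For deep ReLU networks, Ergen and Pilanci described minimizers for rank-one or whitened data [9], and Jacot studied the limit of infinite depth [12]. We know of no earlier theorem identifying the least-norm representations, over all widths, of an open family of deep polynomial networks.

We work over $\mathbb F=\mathbb R$ or $\mathbb C$. Fix $n,m\ge d\ge2$, a depth $L\ge2$, and degrees $r_1,\dots,r_{L-1}\ge2$. A *teacher* is a network $W=(W_1,\dots,W_L)$ of architecture $(n,d,\dots,d,m)$ whose matrices all have rank $d$. Its *total fiber* $\mathcal F(W)$ consists of all networks with the same depth, degrees, and function, and with arbitrary finite hidden widths.

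A hidden neuron is *idle* if its incoming and outgoing weights all vanish, and *active* otherwise. A *copy* of $W$ is obtained from $W$ by adding idle neurons and by rescaling and permuting neurons.

Write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of a matrix, extended by zeros, and put $\kappa(W_\ell):=s_1(W_\ell)/s_d(W_\ell)$. For $0<q\le2$, define

$$\mathcal N_q(V):=\sum_{\ell=1}^L\sum_i s_i(V_\ell)^q .$$

Thus $\mathcal N_2$ is the sum of the squared absolute values of the weights, the usual weight decay penalty. If each $V_\ell$ is parametrized as a product of $k$ matrices, the least weight decay of the factors is $k\,\mathcal N_{2/k}(V)$ [19, Corollary 3]. Small $q$ therefore corresponds to weight decay with extra linear layers, as in [17].

**Theorem 1.1** (Least-norm fiber). *Let $W$ be a teacher. For every $0<q\le2$, the penalty $\mathcal N_q$ attains its minimum on $\mathcal F(W)$.*

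*(i) There is $\kappa_0>1$, depending only on $d$, $L$, and the degrees, with the following property. If $\kappa(W_\ell)\le\kappa_0$ for all $\ell$, then for every $0<q\le2$, and in particular for weight decay, every minimizer is a copy of $W$.*

*(ii) For every teacher $W$ there is $q_0(W)>0$ such that, for $0<q\le q_0(W)$, every minimizer has exactly $d$ active neurons in each hidden layer. For $W$ in a nonempty Zariski-open set, every such minimizer is a copy of $W$.*

Part (i) has no genericity hypothesis. It covers all networks with orthogonal or unitary weights, including some that are not identifiable within their own architecture. Neither the conditioning hypothesis in (i) nor the dependence of $q_0$ on $W$ in (ii) can be removed (Example 5.2). The width is still recovered exactly under small label noise (Corollary 4.5).

The proof reduces the problem to an inequality that holds at all widths. Put

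$$R_\ell:=r_\ell\cdots r_{L-1},\qquad R_L:=1,\qquad R:=R_1,\qquad \operatorname{vol}(A):=s_1(A)\cdots s_d(A).$$

Let $p_V$ be the function computed by $V$. Let $\operatorname{Res}$ be the resultant of $d$ forms of degree $R$ in $d$ variables, normalized by $\operatorname{Res}(x_1^R,\dots,x_d^R)=1$.

**Theorem 1.2** (Hadamard inequality for networks). *Every network $V$ with $d$ inputs, $d$ outputs, and arbitrary hidden widths satisfies*

$$|\operatorname{Res}(p_V)|^{1/R^{d-1}}\le\prod_{\ell=1}^L\operatorname{vol}(V_\ell)^{R_\ell}. \tag{1}$$

*If $\operatorname{Res}(p_V)\ne0$, equality holds if and only if, after a permutation of the hidden neurons,*

$$V_\ell=\begin{bmatrix}C_\ell&0\\0&E_\ell\end{bmatrix},\qquad C_\ell\in \mathrm{GL}_d,\qquad s_1(E_\ell)\le s_d(C_\ell)$$

*for every $\ell$. Here $E_1$ has no columns and $E_L$ has no rows.*

Thus the extremal networks are the teachers, together with neurons that are connected to neither the input nor the output.

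To prove (1), we use the Monge–Ampère energy to extend the absolute value of the resultant to tuples of more than $d$ forms. An activation lowers this energy by an average Shannon entropy, and we show that the average is smallest exactly when only $d$ forms are nonzero. The relation between energy and resultant is taken from DeMarco and Rumely [8]. Coordinate subspaces are extremal in a similar way for sections of $\ell^p$ balls, by Meyer and Pajor [16], who also vary the exponent $p$, and for projective heights, by Bost, Gillet, and Soulé [3]. Burgos Gil, Philippon, and Sombra express certain toric heights as average entropies [4].

Section 2 records two elementary properties of the penalties. Section 3 proves Theorem 1.2, and Section 4 deduces Theorem 1.1 and its corollaries. Section 5 contains examples and limitations, and Section 6 lists open cases.

## 2. Polynomial networks and norm penalties

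For a vector $v$, let $\sigma_r(v)$ be its coordinate-wise $r$th power. A network is a tuple $V=(V_1,\dots,V_L)$ with $V_\ell\in\mathbb F^{D_\ell\times D_{\ell-1}}$, where $D_0=n$ and $D_L=m$. It computes

$$h_0=x,\qquad z_\ell=V_\ell h_{\ell-1},\qquad h_\ell=\sigma_{r_\ell}(z_\ell),\qquad p_V=V_Lh_{L-1}.$$

The map $p_V$ is homogeneous of degree $R$ in $x$ and of degree $R_\ell$ in $V_\ell$. We always regard these polynomials as functions on $\mathbb C^n$. For a teacher, each $z_\ell$ and $h_\ell$ with $1\le\ell<L$ maps $\mathbb C^n$ onto $\mathbb C^d$. The image of $p_W$ has dimension $d$, so every matrix of every network in $\mathcal F(W)$ has rank at least $d$.

Rescaling a neuron of layer $\ell$ multiplies its row in $V_\ell$ by some $c\in\mathbb F^\times$ and its column in $V_{\ell+1}$ by $c^{-r_\ell}$. The *orbit* of a network is its orbit under rescalings and permutations. It contains $(c_1V_1,\dots,c_LV_L)$ whenever $c_\ell>0$ and $\prod c_\ell^{R_\ell}=1$; we call this a *layer rescaling*.

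We will use the fact that passing to a submatrix, or multiplying by an orthogonal projection, does not increase any singular value. For a matrix of rank at least $d$, and a network of such matrices, define

$$M_q(A):=\Big(\frac1d\sum_i s_i(A)^q\Big)^{1/q},\qquad M_0(A):=\operatorname{vol}(A)^{1/d},\qquad \Phi_q(V):=\sum_{\ell=1}^L R_\ell\log M_q(V_\ell).$$

The arithmetic–geometric mean inequality gives $M_q\ge M_0$. Each $\Phi_q$, including $\Phi_0$, is invariant under layer rescalings. Set

$$S:=\sum_\ell R_\ell,\qquad \Gamma:=dS\prod_\ell R_\ell^{-R_\ell/S}.$$

**Lemma 2.1** (Balancing). *For $V\in\mathcal F(W)$, the minimum of $\mathcal N_q$ over the layer rescalings of $V$ is $\Gamma\exp(q\Phi_q(V)/S)$. Hence a minimizer of $\mathcal N_q$ on $\mathcal F(W)$ also minimizes $\Phi_q$ there.*

*Proof.* Put $y_\ell:=dM_q(V_\ell)^q$. The weighted arithmetic–geometric mean inequality gives

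$$\mathcal N_q(V)=\sum_\ell y_\ell\ge S\prod_\ell (y_\ell/R_\ell)^{R_\ell/S}=\Gamma\exp(q\Phi_q(V)/S).$$

Equality holds when $y_\ell/R_\ell$ is independent of $\ell$, which a layer rescaling achieves. □

The next lemma is a concave version of the usual Carathéodory argument.

**Lemma 2.2** (Bounded width). *There is an integer $B$, depending only on $n$, $m$, $L$, and the degrees, with the following property. Let $0<q\le2$, and let $p$ be the function of some network. Then $\mathcal N_q$ attains its minimum among networks of all widths computing $p$, and every minimizer has at most $B$ active neurons per layer.*

*Proof.* First fix hidden widths for which $p$ is representable. Since $\mathcal N_q$ is continuous and coercive, it has a minimizer $V$ among the representations with these widths. For the active neurons $j$ of layer $\ell$, let $a_j$ be the incoming row, $b_j$ the outgoing column, and $h_{\ell,j}$ the activation. We claim that the vectors of forms $b_jh_{\ell,j}$ are linearly independent over $\mathbb R$.

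Suppose that $\sum_j\tau_jb_jh_{\ell,j}=0$ with $\tau\ne0$ real. For small real $t$, multiply both $a_j$ and $b_j$ by $(1+t\tau_j)^{1/(r_\ell+1)}$. This multiplies $b_jh_{\ell,j}$ by $1+t\tau_j$, so the function is unchanged. The two affected terms of the penalty are $\operatorname{tr}G(t)^{q/2}$ and $\operatorname{tr}\widetilde G(t)^{q/2}$, where

$$G(t):=\sum_j(1+t\tau_j)^{2/(r_\ell+1)}a_j^*a_j,\qquad \widetilde G(t):=\sum_j(1+t\tau_j)^{2/(r_\ell+1)}b_jb_j^*.$$

Since $2/(r_\ell+1)<1$, we have $\frac12(G(t)+G(-t))\preceq G(0)$, and likewise for $\widetilde G$. For $t\neq0$, at least one of these is not an equality, because some active neuron has $\tau_j\ne0$. The function $G\mapsto\operatorname{tr}G^{q/2}$ is concave and strictly increasing on positive semidefinite matrices. Hence the average of the penalties at $t$ and $-t$ is less than $\mathcal N_q(V)$, a contradiction.

The claim bounds the number of active neurons in layer $\ell$ by $2\binom{n+R-1}{R}$ times the number in layer $\ell+1$, where the output layer counts as $m$. This gives a bound $B$ independent of the widths that we fixed. Every representation of $p$ therefore has penalty at least that of a minimizer with all hidden widths equal to $B$. This proves existence. Any global minimizer is also a minimizer for its own widths, so it satisfies the bound. □

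## 3. The Hadamard inequality

We work on $\mathbb P^{d-1}(\mathbb C)$, with $dd^c=\frac i\pi\partial\bar\partial$ and $\omega=dd^c\log\|x\|_2$. For a continuous $\omega$-plurisubharmonic function $\varphi$, set

$$\operatorname{MA}(\varphi):=(\omega+dd^c\varphi)^{d-1},\qquad \mathcal E(\varphi):=\frac1d\sum_{j=0}^{d-1}\int\varphi\,(\omega+dd^c\varphi)^j\wedge\omega^{d-1-j}.$$

Then $\operatorname{MA}(\varphi)$ is a probability measure that gives no mass to hypersurfaces, and it is weakly continuous under uniform convergence of $\varphi$ [7, Chapter III]. The energy $\mathcal E$ is nondecreasing and satisfies

$$\int(\varphi-\varphi')\operatorname{MA}(\varphi)\le \mathcal E(\varphi)-\mathcal E(\varphi')\le\int(\varphi-\varphi')\operatorname{MA}(\varphi')$$

by [2, Proposition 2.1]. Consequently, for a path $\varphi_t$ of such functions with $\partial_t\varphi_t$ jointly continuous,

$$\frac{d}{dt}\mathcal E(\varphi_t)=\int\partial_t\varphi_t\operatorname{MA}(\varphi_t). \tag{2}$$

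Call a tuple $f=(f_1,\dots,f_D)$ of forms of degree $e\ge1$ in $d$ variables *regular* if the origin is its only common complex zero. Some entries may be zero. For regular $f$ and real $p\ge2$, define

$$\varphi_{f,p}:=\frac1{ep}\log\sum_j|f_j|^p-\log\|x\|_2,\qquad \mu:=\operatorname{MA}(\varphi_{f,p}),\qquad \pi_j:=\frac{|f_j|^p}{\sum_i|f_i|^p}.$$

The function $\varphi_{f,p}$ is continuous and $\omega$-plurisubharmonic. At each point, $(\pi_j)$ is a probability vector. We first control the distribution of one of its coordinates.

**Lemma 3.1** (Monotone tails). *If $f_j\ne0$, the function*

$$\theta_j(t):=\frac{\mu\{\pi_j>t\}}{(1-t)^{d-1}}$$

*is nonincreasing on $(0,1)$ and tends to $1$ as $t\to0$.*

*Proof.* We use Demailly's formula for generalized Lelong numbers [7, Chapter III, (5.5)]. Let $\psi:\Omega\to[-\infty,\infty)$ be a continuous plurisubharmonic exhaustion of a Stein manifold of dimension $k$. Then $(dd^c\psi)^k$ is a well-defined positive measure, and every smooth convex increasing function $\chi$ satisfies

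$$\int_{\{\psi<s\}}(dd^c\chi\circ\psi)^k=\chi'(s)^k\int_{\{\psi<s\}}(dd^c\psi)^k .$$

Take the affine variety $\Omega:=\{f_j\ne0\}\subset\mathbb P^{d-1}$, and set

$$\psi:=\log\sum_{i\ne j}|f_i/f_j|^p,\qquad \chi(s):=\log(1+\exp s).$$

Since $d\ge2$ and $f$ is regular, $\psi$ is not identically $-\infty$. With $t=1/(1+\exp s)$, we have $\{\psi<s\}=\{\pi_j>t\}$. This set is relatively compact in $\Omega$, because $\pi_j$ is continuous on $\mathbb P^{d-1}$ and vanishes outside $\Omega$. On $\Omega$ we have $\omega+dd^c\varphi_{f,p}=(ep)^{-1}dd^c\chi\circ\psi$, and $\chi'(s)=1-t$. Therefore

$$\theta_j(t)=(ep)^{1-d}\int_{\{\psi<s\}}(dd^c\psi)^{d-1}.$$

The right side is nondecreasing in $s$, hence nonincreasing in $t$. Finally, $\theta_j(t)\to\mu(\Omega)=1$ as $t\to0$. □

Let $H:=-\sum_j\pi_j\log\pi_j$ be the entropy, and put $\gamma:=\frac12+\frac13+\dots+\frac1d$.

**Lemma 3.2** (Least entropy). *For every regular $f$ and every $p\ge2$,*

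$$\int\pi_j\,d\mu\le\frac1d\quad\text{for all }j,\qquad\text{and}\qquad\int H\,d\mu\ge\gamma .$$

*Equality holds in the second inequality if and only if exactly $d$ entries of $f$ are nonzero.*

*Proof.* Put $\theta_j:=0$ when $f_j=0$. Lemma 3.1 gives $\theta_j\le1$, so

$$\int\pi_j\,d\mu=\int_0^1\theta_j(t)(1-t)^{d-1}\,dt\le\frac1d .$$

Let $\nu$ be the probability measure on $(0,1)$ with density $d\cdot(1-t)^{d-1}$, and let $\Theta:=\frac1d\sum_j\theta_j$. Summing the last equality over $j$ gives $\int\Theta\,d\nu=1$.

The derivative of $-t\log t$ is $g(t):=-1-\log t$. Hence

$$\int H\,d\mu=\sum_j\int_0^1g(t)\,\mu\{\pi_j>t\}\,dt=\int g\,\Theta\,d\nu .$$

The beta integral gives $\int(-\log t)\,d\nu=1+\frac12+\dots+\frac1d$, so $\int g\,d\nu=\gamma$. It follows that

$$\int H\,d\mu-\gamma=\frac12\iint\big(g(t)-g(u)\big)\big(\Theta(t)-\Theta(u)\big)\,d\nu(t)\,d\nu(u).$$

The function $g$ is strictly decreasing and $\Theta$ is nonincreasing. The right side is therefore nonnegative, and it vanishes exactly when $\Theta$ is constant. Since $\Theta$ is monotone with mean one, this happens exactly when $\Theta(0^+)=1$. By Lemma 3.1, the number of nonzero entries of $f$ is $d\cdot\Theta(0^+)$. □

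For a regular tuple $f$ of degree $e$, define $\rho(f)>0$ by

$$\log\rho(f):=de\,\mathcal E(\varphi_{f,2})+\frac{d\gamma}{2}(e-1).$$

When $f$ has exactly $d$ entries,

$$\rho(f)=|\operatorname{Res}(f)|^{1/e^{d-1}}. \tag{3}$$

To see this, let $d_\infty$ denote transfinite diameter and let $\mathbb B\subset\mathbb C^d$ be the closed unit ball. The pluricomplex Green function of $f^{-1}(\mathbb B)$ is $\frac1e\log^+\|f\|_2$. DeMarco and Rumely [8, Proposition 3.1, Corollary 3.2, and Theorem 1.1] prove, respectively,

$$-\log d_\infty(f^{-1}\mathbb B)=\mathcal E(\varphi_{f,2})+\frac\gamma2,\qquad -\log d_\infty(\mathbb B)=\frac\gamma2,$$

$$d_\infty(f^{-1}\mathbb B)=|\operatorname{Res}(f)|^{-1/(de^d)}\,d_\infty(\mathbb B)^{1/e}.$$

These three identities give (3).

**Lemma 3.3** (One layer). *Let $f$ be regular.*

*(a) If $A$ is a matrix and $Af$ is regular, then $\rho(Af)\le\operatorname{vol}(A)\rho(f)$. Equality holds if $A\in\mathrm{GL}_d$.*

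*(b) For $r\ge2$, we have $\rho(\sigma_r(f))\le\rho(f)^r$. Equality holds if and only if exactly $d$ entries of $f$ are nonzero.*

*Proof.* (a) Regularity of $Af$ forces $\operatorname{rank}A\ge d$. The function $\varphi_{f,2}$ is unchanged when a unitary matrix is applied to $f$. By the singular value decomposition, we may therefore assume that $\|Af\|_2^2=\sum_js_j^2|f_j|^2$, where $s_j=s_j(A)$.

Put $a_j:=\max(s_j,s_d)>0$ and $f^{(t)}:=(a_j^tf_j)_j$ for $0\le t\le1$. Monotonicity gives $\mathcal E(\varphi_{Af,2})\le\mathcal E(\varphi_{f^{(1)},2})$. By (2), with $\pi_j$ and $\mu$ formed from $f^{(t)}$,

$$\frac d{dt}\mathcal E(\varphi_{f^{(t)},2})=\frac1e\sum_j\log a_j\int\pi_j\,d\mu\le\frac1{de}\sum_{j=1}^d\log s_j .$$

The inequality holds because the weights $\int\pi_j\,d\mu$ sum to one and are each at most $1/d$. Integrating over $t$ proves the bound. If $A\in\mathrm{GL}_d$, applying the bound to $A^{-1}$ gives equality.

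(b) The tuple $\sigma_r(f)$ has degree $er$, and $\varphi_{\sigma_r(f),2}=\varphi_{f,2r}$. Direct differentiation gives $\partial_p\varphi_{f,p}=-H/(ep^2)$, which is jointly continuous in $p$ and the point. By (2) and Lemma 3.2,

$$\mathcal E(\varphi_{f,2r})-\mathcal E(\varphi_{f,2})\le-\frac\gamma e\int_2^{2r}\frac{dp}{p^2}=-\frac{\gamma(r-1)}{2er},$$

with equality exactly when $f$ has $d$ nonzero entries. Substitution gives

$$\log\rho(\sigma_r(f))\le der\,\mathcal E(\varphi_{f,2})-\frac{d\gamma}2(r-1)+\frac{d\gamma}2(er-1)=r\log\rho(f).\qquad\square$$

*Proof of Theorem 1.2.* We may assume that $\operatorname{Res}(p_V)\ne0$. Then $p_V$ is regular. A common zero of any $z_\ell$ or $h_\ell$ is a zero of $p_V$, so these tuples are regular too. Starting from $\rho(h_0)=1$ and applying Lemma 3.3 at each layer, we obtain

$$\rho(p_V)\le\prod_\ell\operatorname{vol}(V_\ell)^{R_\ell}.$$

By (3), this is (1). If all matrices lie in $\mathrm{GL}_d$, every step is an equality. If $V$ has the stated block form, then $p_V=p_C$ for $C=(C_1,\dots,C_L)$, and $\operatorname{vol}(V_\ell)=|\det C_\ell|$. Equality therefore holds in that case as well.

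Conversely, suppose that equality holds. Then every step is an equality, so each $z_\ell$ has exactly $d$ nonzero entries. Put these entries first, and let $C_\ell$ be the upper left $d\times d$ block of $V_\ell$. The other activations vanish, so $p_V=p_C$. Applying (1) to $C$ gives

$$\prod_\ell\operatorname{vol}(V_\ell)^{R_\ell}\le\prod_\ell|\det C_\ell|^{R_\ell}.$$

Since $s_i(C_\ell)\le s_i(V_\ell)$, this forces $s_i(C_\ell)=s_i(V_\ell)$ for all $i\le d$ and all $\ell$.

The first $d$ rows of $V_\ell$ have squared Frobenius norm at most $\sum_{i\le d}s_i(V_\ell)^2=\|C_\ell\|_F^2$. Hence they vanish outside $C_\ell$. The same holds for the first $d$ columns, so $V_\ell$ is block diagonal. Finally, $\operatorname{vol}(V_\ell)=|\det C_\ell|$ implies $s_1(E_\ell)\le s_d(C_\ell)$. □

## 4. The least-norm fiber

Theorem 1.2 will show that minimizers are close to networks of width $d$. Three further lemmas identify the limit and eliminate the remaining small neurons. The first removes one layer at a time, as in [11], with unitarity taking the place of genericity.

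**Lemma 4.1** (Unitary rigidity). *Let $W$ and $\widetilde W$ have architecture $(d,\dots,d)$ and unitary weight matrices over $\mathbb F$. If $p_W=p_{\widetilde W}$, they lie in the same orbit.*

*Proof.* Let $z$ and $\tilde z$ be the last preactivations, let $e$ be their degree, and put $r:=r_{L-1}$. Then $\sigma_r(\tilde z)=U\sigma_r(z)$, where $U=\widetilde W_L^{-1}W_L$ is unitary.

If a row of $U$ has only one nonzero entry, that entry is also the only nonzero entry in its column. Delete all such rows and their columns. Suppose that a block $U_{JI}$ of size $k\ge1$ remains. This block is unitary, and each of its rows has at least two nonzero entries.

For $i\in I$ and $j\in J$, the forms $z_i^r$ and $\tilde z_j^{\,r}$ are thus independent linear functions of $\sigma_r(z)$. The map $\sigma_r(z):\mathbb C^d\to\mathbb C^d$ is finite, so their common zero set has codimension two. Hence $z_i$ and $\tilde z_j$ are coprime. Taking the exterior product of the differentials of the equations indexed by $J$ gives

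$$\prod_{j\in J}\tilde z_j^{\,r-1}\bigwedge_{j\in J}d\tilde z_j=\det(U_{JI})\prod_{i\in I}z_i^{r-1}\bigwedge_{i\in I}dz_i .$$

By coprimality, $\prod_J\tilde z_j^{\,r-1}$ divides every coefficient of $\bigwedge_Idz_i$. The product has degree $ke(r-1)$, while the coefficients have the smaller degree $k(e-1)$. So $\bigwedge_Idz_i=0$, which contradicts the surjectivity of $z$.

It follows that $U$ has one nonzero entry in each row. By unique factorization, $\tilde z$ is obtained from $z$ by a permutation and by multiplication with scalars in $\mathbb F$ of modulus one. Undoing these operations keeps $\widetilde W$ unitary and gives $\tilde z=z$, hence also $\widetilde W_L=W_L$. Induction on the depth finishes the proof, since a single linear layer is determined by its function. □

Fix any norms on the finite-dimensional spaces of parameters and functions.

**Lemma 4.2** (Local inverse). *Every teacher $W$ has a neighborhood, and a constant $K$, with the following property. For all $W'$ and $C$ in the neighborhood, some point of the orbit of $W'$ lies within distance $K\|p_{W'}-p_C\|$ of $C$.*

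*Proof.* We first show that the kernel of the differential of $W\mapsto p_W$ is the tangent space of the orbit. Let $\dot W$ lie in the kernel, let $\dot z$ be the induced variation of $z:=z_{L-1}$, and put $r:=r_{L-1}$. Differentiating $p_W=W_L\sigma_r(z)$ and applying a left inverse of $W_L$ gives

$$z_i^{r-1}\dot z_i=\sum_jc_{ij}z_j^r$$

for some scalars $c_{ij}\in\mathbb F$. Evaluate at a point where $z$ is the $j$th coordinate vector. This shows that $c_{ij}=0$ for $i\ne j$, so $\dot z_i=c_{ii}z_i$. After subtracting an infinitesimal rescaling of the last hidden layer, we have $\dot z=0$, and then $\dot W_L=0$. Induction on the depth proves the assertion.

Choose an affine subspace $\Sigma$ through $W$ complementary to this tangent space. The map $u\mapsto p_u$ is an immersion on $\Sigma$ at $W$, so $\|u-v\|=O(\|p_u-p_v\|)$ for $u,v\in\Sigma$ near $W$. By the submersion theorem, we can write $W'=g'u$ and $C=gv$, with $u,v\in\Sigma$ near $W$ and rescalings $g,g'$ near the identity. Then $gu$ lies in the orbit of $W'$, and $\|gu-C\|=O(\|p_{W'}-p_C\|)$. □

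For a network $V$ with hidden widths at least $d$, let its *core* $C$ be the subnetwork formed by the first $d$ neurons of each hidden layer. Let $\varepsilon$ be the Euclidean norm of all the other weights.

**Lemma 4.3** (Small neurons). *Fix a teacher $W$ and the widths of $V$. There are $c,K>0$ such that, for $C$ near $W$, for $\varepsilon$ small, and for all $0<q\le2$,*

$$\|p_V-p_C\|\le K\varepsilon^3,\qquad \mathcal N_q(V)\ge\mathcal N_q(C)+cq\varepsilon^2,\qquad \Phi_q(V)\ge\Phi_q(C)+c\varepsilon^2 .$$

*Moreover, $\mathcal N_q$ and $\Phi_q$ are $K$-Lipschitz on the teachers near $W$.*

*Proof.* The preactivations outside the core are $O(\varepsilon)$, so their activations are $O(\varepsilon^2)$. They enter the core and the output through weights of size $O(\varepsilon)$. By induction on the layer, the core preactivations and the output differ from those of $C$ by $O(\varepsilon^3)$.

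Choose $T\ge1$ such that all singular values of the $V_\ell$ are at most $T$, and $s_d(C_\ell)\ge1/T$. For $0\le b\le a\le T$, the mean value theorem gives

$$\frac{a^q-b^q}q\ge\frac{a^2-b^2}{2T^2}.$$

Apply this with $a=s_i(V_\ell)$ and $b=s_i(C_\ell)$, and sum over $i$:

$$\frac1q\sum_i\big(s_i(V_\ell)^q-s_i(C_\ell)^q\big)\ge\frac{\|V_\ell\|_F^2-\|C_\ell\|_F^2}{2T^2}.$$

Summing over $\ell$ gives the bound for $\mathcal N_q$. The sums $\sum_is_i(V_\ell)^q$ are bounded independently of $q$. The bound for $\Phi_q$ therefore follows from $\log a-\log b\ge(a-b)/a$.

Finally, singular values are Lipschitz functions of a matrix. On $[1/T,T]^d$, the partial derivatives of $\sum_is_i^q$ and of $\frac1q\log\sum_is_i^q$ are bounded independently of $q\in(0,2]$. □

*Proof of Theorem 1.1.* Minimizers exist by Lemma 2.2.

We first reduce to $n=m=d$. Let $P$ and $P'$ be the orthogonal projections onto $(\ker W_1)^\perp$ and $\operatorname{im}W_L$. For $V\in\mathcal F(W)$, replacing $V_1$ by $V_1P$ and $V_L$ by $P'V_L$ preserves the function. No singular value increases, and some singular value decreases unless the matrices are unchanged. Thus every minimizer satisfies $V_1=V_1P$ and $V_L=P'V_L$. Choosing orthonormal bases of the two subspaces gives the reduction, with the same condition numbers.

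Define

$$\delta(W):=\frac18\sum_\ell R_\ell\log^2\kappa(W_\ell).$$

Hoeffding's lemma bounds $\log\mathbb E\exp(qX)$ by $q^2a^2/8$ when $X$ is centered and takes values in an interval of length $a$. Applied to the logarithms of the singular values, it gives

$$\Phi_q(W)\le\Phi_0(W)+q\,\delta(W). \tag{4}$$

We now argue by contradiction. If (i) fails, there are teachers $W^j$ with $\delta(W^j)\to0$, exponents $q_j\in(0,2]$, and minimizers $V^j$ that are not copies of $W^j$. If the first assertion of (ii) fails, take $W^j=W$, exponents $q_j\to0$, and minimizers $V^j$ with a hidden layer that does not have exactly $d$ active neurons. In both cases $\delta_j:=\delta(W^j)$ is bounded and $q_j\delta_j\to0$.

By Lemma 2.2, we may assume that all hidden widths of $V^j$ equal $B$. By Lemma 2.1, $V^j$ minimizes $\Phi_{q_j}$ on $\mathcal F(W^j)$, and from now on we use only this form of minimality. It is preserved by layer rescalings of $V^j$, and by multiplying $W^j_\ell$ and $V^j_\ell$ by the same positive number. We may therefore normalize

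$$\operatorname{vol}(W^j_\ell)=1\quad(\ell\le L),\qquad\operatorname{vol}(V^j_\ell)=1\quad(\ell<L).$$

Along a subsequence, $W^j$ converges to a teacher $W^\infty$, which is unitary in case (i).

Theorem 1.2, which is an equality for $W^j$, combines with minimality and (4) to give

$$0=\Phi_0(W^j)\le\Phi_0(V^j)\le\Phi_{q_j}(V^j)\le\Phi_{q_j}(W^j)\le q_j\delta_j . \tag{5}$$

In particular, $\operatorname{vol}(V^j_L)\to1$.

Fix $\ell$, and abbreviate $A:=V^j_\ell$ and $q:=q_j$. Since $M_q\ge M_0$ in every layer and $R_\ell\ge1$, the chain (5) gives $M_q(A)/M_0(A)\le\exp(q\delta_j)$. Put $t_i:=\log(s_i(A)/M_0(A))$ for $i\le d$. These numbers sum to zero, so

$$\sum_{i\le d}\big(\exp(qt_i)-1-qt_i\big)+\sum_{i>d}\Big(\frac{s_i(A)}{M_0(A)}\Big)^q\le d\big(\exp(q^2\delta_j)-1\big)=O(q^2\delta_j). \tag{6}$$

All terms on the left are nonnegative. Hence the $qt_i$ are bounded. On a bounded interval, $\exp u-1-u$ is at least a positive multiple of $u^2$, so (6) gives $t_i^2=O(\delta_j)$. Since $q^2\delta_j\to0$ and $q\le2$, it also gives $s_{d+1}(A)\to0$.

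The networks $V^j$ are therefore bounded. Pass to a subsequence converging to $V^\infty$. This network computes $p_{W^\infty}$, and its matrices have rank $d$ and volume one. It attains equality in Theorem 1.2, and the rank condition forces the blocks $E_\ell$ to vanish. After a fixed permutation, $V^\infty$ thus consists of a teacher $C^\infty$ as its core, together with idle neurons.

In case (i), the $t_i$ tend to zero, so $C^\infty$ is unitary. Lemma 4.1 gives $C^\infty=gW^\infty$ for some rescaling and permutation $g$, and we put $\widehat W^j:=gW^j$. In case (ii), put $\widehat W^j:=C^\infty$. In both cases $\widehat W^j\to C^\infty$, and $\widehat W^j$ computes the same function as $V^j$.

Let $C^j\to C^\infty$ be the core of $V^j$, and let $\varepsilon_j\to0$ be the norm of its other weights. By Lemmas 4.2 and 4.3, the orbit of $\widehat W^j$ contains a point $\overline W^j$ with $\|\overline W^j-C^j\|=O(\varepsilon_j^3)$. Minimality and Lemma 4.3 give

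$$\Phi_{q_j}(C^j)+c\varepsilon_j^2\le\Phi_{q_j}(V^j)\le\Phi_{q_j}(\overline W^j)\le\Phi_{q_j}(C^j)+O(\varepsilon_j^3).$$

Hence $\varepsilon_j=0$ for large $j$, and then $C^j=\overline W^j$. So $V^j$ is a copy of $\widehat W^j$, which contradicts the choice of $V^j$ in both cases.

It remains to prove the last assertion of (ii), for the original $n$ and $m$. By [11, Theorem 1.1], there is a nonempty Zariski-open set of complex parameters of architecture $(n,d,\dots,d,m)$ whose fibers within that architecture are single orbits. This gives the assertion over $\mathbb C$. The open set also contains real points. A real network in the complex orbit of a real teacher lies in its real orbit: every row of $W_1,\dots,W_{L-1}$ is nonzero, so the rescaling factors are real, successively from the first layer. This gives the assertion over $\mathbb R$. □

The inequality also yields explicit bounds that need no conditioning hypothesis.

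**Corollary 4.4** (Representation cost). *Every network $V$ with $d$ inputs and $d$ outputs satisfies*

$$\mathcal N_2(V)\ge\Gamma\,|\operatorname{Res}(p_V)|^{2/(dSR^{d-1})}.$$

*For every teacher $W$, with any $n,m\ge d$,*

$$\min_{V\in\mathcal F(W)}\mathcal N_2(V)\ \ge\ \Big(\max_\ell\kappa(W_\ell)\Big)^{-2}\inf_{V\text{ a copy of }W}\mathcal N_2(V).$$

*If all nonzero singular values of all $W_\ell$ equal one, the minimum is exactly $\Gamma$.*

*Proof.* Lemma 2.1 and $M_2\ge M_0$ give $\mathcal N_2(V)\ge\Gamma\exp(2\Phi_0(V)/S)$, and the same computation applies to any network whose matrices have rank at least $d$. Together with (1), this proves the first bound.

For $V\in\mathcal F(W)$, the projections used above and Theorem 1.2 give $\Phi_0(V)\ge\Phi_0(W)$. Also $\Phi_2(W)\le\Phi_0(W)+S\log\max_\ell\kappa(W_\ell)$. Some layer rescaling of $W$ has penalty $\Gamma\exp(2\Phi_2(W)/S)$, and the remaining assertions follow. □

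Thus widening saves at most the square of the largest condition number, whatever the depth, width, and degrees.

**Corollary 4.5** (Noisy samples). *Let $W$ be a teacher, and let $q\in(0,2]$ be such that every minimizer of $\mathcal N_q$ on $\mathcal F(W)$ is a copy of $W$. Fix $x_1,\dots,x_N\in\mathbb F^n$ such that no nonzero form of degree $R$ vanishes at all of them. There are $\lambda_0,K_0>0$ with the following property. If $0<\lambda\le\lambda_0$ and $\sum_i\|y_i-p_W(x_i)\|_2^2\le\lambda^2$, then*

$$\sum_{i=1}^N\|p_V(x_i)-y_i\|_2^2+\lambda\,\mathcal N_q(V)$$

*attains its minimum over networks of all widths. Every minimizer has exactly $d$ active neurons in each hidden layer and lies within distance $K_0\lambda$ of a copy of $W$.*

*Proof.* By Lemma 2.2, we may take all hidden widths equal to $B$, and minimizers exist. If the conclusion fails, choose counterexamples with $\lambda\le1/j$ and $K_0=j$; we suppress the index $j$. Let $\Delta^2$ be the squared error of the minimizer $V$, and let $\mathcal N^*$ be the minimum of $\mathcal N_q$ on $\mathcal F(W)$. Comparison with a least-norm copy gives

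$$\Delta^2+\lambda\mathcal N_q(V)\le\lambda^2+\lambda\mathcal N^*. \tag{7}$$

Hence a subsequence converges to a minimizer on $\mathcal F(W)$, which is a copy of $W$. Put the active neurons of this copy first, and define the core $C$ of $V$ and the norm $\varepsilon\to0$ as before.

The samples define a norm on functions, so $\|p_C-p_W\|=O(\Delta+\lambda+\varepsilon^3)$. By Lemma 4.2, $C$ lies within the same order of distance from the orbit of $W$. Lemma 4.3 then gives

$$\mathcal N_q(V)\ge\mathcal N^*+cq\varepsilon^2-O(\Delta+\lambda+\varepsilon^3).$$

Substituting in (7) and absorbing the cubic term, we obtain $\Delta=O(\lambda)$ and $\varepsilon^2=O(\lambda)$.

Now replace $V$ by $C$. The squared error increases by at most $O(\Delta\varepsilon^3+\varepsilon^6)=O(\lambda\varepsilon^3)$, while the penalty term decreases by at least $cq\lambda\varepsilon^2$. Minimality forces $\varepsilon=0$ for large $j$. Then $V$ is $C$ together with idle neurons, and $C$ is within $O(\lambda)$ of the orbit of $W$. This contradicts the choice of the counterexamples. □

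## 5. Wide fibers and limitations

Without a penalty, the total fiber contains networks that share no neuron with the teacher.

**Example 5.1** (Replacing every neuron). Let $A_\ell$ be a generic matrix with $\binom{d+r_\ell-1}{r_\ell}$ rows and $d$ columns. The $r_\ell$th powers of the corresponding linear forms are a basis of the forms of that degree. Hence $\sigma_{r_\ell}(z)=B_\ell\,\sigma_{r_\ell}(A_\ell z)$ for some matrix $B_\ell$. The network

$$(A_1W_1,\ A_2W_2B_1,\ \dots,\ A_{L-1}W_{L-1}B_{L-2},\ W_LB_{L-1})$$

lies in $\mathcal F(W)$. Its preactivations are $A_\ell z_\ell$, and none of their entries is proportional to an entry of $z_\ell$. All of its matrices have rank $d$. Theorem 1.1(ii) is therefore not a consequence of the preference of small-$q$ penalties for low rank. Rank does not distinguish this network from $W$, whereas the volumes in (1) do.

**Example 5.2** (An ill-conditioned teacher). Take $n=m=d=L=r_1=2$ and $0<t<1$. The teacher

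$$W_1=\begin{bmatrix}1&0\\1&t\end{bmatrix},\qquad W_2=\begin{bmatrix}1&0\\-1/t&1/t\end{bmatrix}$$

computes $(x_1^2,\ 2x_1x_2+tx_2^2)$. So does the network

$$V_1=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad V_2=\begin{bmatrix}1&0&0\\-1&t-1&1\end{bmatrix},$$

whose weights stay bounded as $t\to0$. If the second neuron of $W$ is rescaled by $c$, the result has weights of modulus $|c|$ and $1/(|c|^2t)$. One of these is at least $t^{-1/3}$, so every copy of $W$ has penalty at least $t^{-q/3}$. For each fixed $q$ and all sufficiently small $t$, no minimizer is a copy of $W$.

**Example 5.3** (A collision resolved by the norm). Let $Q:=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. With two quadratic activations, the networks

$$(I_2,\ Q,\ I_2)\qquad\text{and}\qquad\Big(Q,\ \tfrac12Q,\ \big[\begin{smallmatrix}1&0\\1&-1\end{smallmatrix}\big]\Big)$$

compute the same function and lie in different orbits [20, Example 41]. All condition numbers of the first network equal one. By Theorem 1.1(i), every least-norm representation is a copy of the first network. Applied to the second network, this also shows that the last assertion of Theorem 1.1(ii) needs genericity.

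The constants in Theorem 1.2 and Corollary 4.4 are explicit. The thresholds $\kappa_0$, $q_0$, and $\lambda_0$ come from compactness, and we do not estimate their dependence on the width or depth. Corollary 4.5 uses at least $\binom{n+R-1}{R}$ samples, a number exponential in the depth. All recovery statements concern global minimizers; we do not prove that gradient descent finds them.

## 6. Conclusion

Full-rank networks of constant width are the extremal cases of an inequality that holds for polynomial networks of every width. This characterization replaces the width bound in earlier identifiability theorems by a norm penalty. Weight decay recovers every sufficiently well-conditioned teacher, and Schatten penalties with sufficiently small exponent recover a generic teacher, at every depth and all degrees at least two.

Two problems remain. An explicit value of $\kappa_0$ calls for quantitative forms of Lemmas 3.2, 4.1, and 4.2, and we do not know whether $\kappa_0$ can be chosen independently of the depth. Networks with decreasing hidden widths, or with fewer than $d$ outputs, have additional common zeros, so their layers are no longer regular tuples. Treating them by this method would require an energy that accounts for those zeros.
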